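# A SHORT PROOF OF THE SZYLD–VOGEL RESIDUAL BOUND FOR FLEXIBLE QMR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Szyld and Vogel that bounds the residual norm of flexible QMR (FQMR) in terms of that of flexible GMRES (FGMRES) and the errors of the inner solves. The hypotheses are the original ones: both methods take $m$ steps in exact arithmetic from the same initial guess, and the FQMR basis has full column rank. The proof applies one Horner scheme to the Hessenberg matrices of both methods and subtracts the results. It gives formulas for the coefficient vectors that the original theorem leaves unspecified, and it also covers the companion bounds involving QMR and GMRES. For every $m$, an example is constructed in which the bound with these vectors is an equality.

**Key words.** Krylov subspace methods, flexible preconditioning, residual bounds, Horner's rule

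**AMS subject classification.** 65F10

## 1. Introduction.

QMR [2] and GMRES [9] are two standard iterations for a nonsingular $n\times n$ system

$$A\mathbf x=\mathbf b. \tag{1}$$

With a fixed right preconditioner $M$, they search the same space. Nachtigal [6] deduced that the QMR residual norm is at most the GMRES residual norm times the condition number of the QMR basis.

The flexible variants, FGMRES of Saad [8] and FQMR of Szyld and Vogel [12], allow each application of $M^{-1}$ to be inexact. The two methods then commit different errors and search different spaces. The main theorem of Szyld and Vogel [12, Theorem 3.3] states that, if the FQMR basis has full rank, Nachtigal's inequality survives once terms containing these errors are added.

Their proof, which is the only one we know in the literature, rests on an induction over subspaces with $m+2m^2$ generators at step $m$ [12, Lemma 3.2]. The Arnoldi recurrence is expanded, its leading term is rewritten in these generators, and the Lanczos recurrence is expanded in turn. The resulting coefficients are not identified. A second induction is given for the comparison of FQMR with QMR [12, Lemma 4.1].

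In this paper we replace both inductions by one telescoping sum. Each iterate is written as a polynomial part plus an error part. We choose an FQMR trial vector with the same polynomial part as the FGMRES iterate, so that only the error parts remain in their difference. No auxiliary subspaces are needed, and the two recurrences are never distinguished.

The ingredients have a history. The least squares estimate is Nachtigal's, and it is also used in [12]. Without errors, our Lemma 3.2 is the polynomial exactness property of Krylov approximations; see [1], [7]. Zemke [14] developed general representations of the vectors of a perturbed Krylov method by polynomials acting on the starting vector and on the perturbations. Our lemma is an elementary identity of that kind; see also [5] for a related Chebyshev recurrence in finite precision Lanczos. Our contribution is to use one such identity for both flexible methods at once. For other analyses of flexible and inexact methods, see [10], [11], [13]. Güttel and Nyman [3], [4] recently proved a priori convergence rates for FGMRES with sufficiently accurate inner solves. The theorem considered here instead compares two runs, and it does not restrict the size of the errors.

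Section 2 collects the relations shared by the two methods, and section 3 contains the proof. In section 4 we read off the other residual bounds of [12], together with a bound that involves only norms of the errors. Section 5 gives the example of equality.

## 2. The FQMR and FGMRES relations.

Throughout, arithmetic is exact, $A$ and $M$ are nonsingular, and $\|\cdot\|$ is the 2-norm. Fix $m\ge1$ and an initial guess $\mathbf x_0$ for (1) with $\mathbf r_0=\mathbf b-A\mathbf x_0\ne\mathbf 0$. Every method considered starts from $\mathbf x_0$ and is assumed to complete $m$ steps.

Both flexible methods set $\mathbf v_1=\mathbf r_0/\|\mathbf r_0\|$ and, for $i=1,\dots,m$, compute

$$\mathbf z_i=M_i^{-1}\mathbf v_i=M^{-1}\mathbf v_i+\boldsymbol\varepsilon_i,\qquad h_{i+1,i}\mathbf v_{i+1}=A\mathbf z_i-\sum_{j=1}^{i}h_{j,i}\mathbf v_j. \tag{2}$$

Here $M_i$ is the preconditioner actually applied, and $\boldsymbol\varepsilon_i$ is the error of the inner solve. FGMRES chooses the coefficients $h_{j,i}$ to make the vectors $\mathbf v_i$ orthonormal. FQMR takes them from a two-sided Lanczos process, with $h_{j,i}=0$ for $j<i-1$. In either case $h_{i+1,i}\neq0$ for $i<m$, since the method has divided by these numbers. We allow $h_{m+1,m}=0$, in which case $\mathbf v_{m+1}$ is arbitrary.

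Let $V_m$, $Z_m$, and $\mathcal E_m$ have columns $\mathbf v_i$, $\mathbf z_i$, and $\boldsymbol\varepsilon_i$, $i=1,\dots,m$, and let $V_{m+1}=[V_m,\mathbf v_{m+1}]$. Let $H_{m+1,m}$ be the upper Hessenberg matrix of the coefficients, which for FQMR is called $T_{m+1,m}$ in [12]. Then (2) reads

$$AZ_m=V_{m+1}H_{m+1,m}, \tag{3}$$

$$Z_m=M^{-1}V_m+\mathcal E_m. \tag{4}$$

The iterate is $\mathbf x_0+Z_m\mathbf u$, where $\mathbf u$ minimizes $\big\|\,\|\mathbf r_0\|\mathbf e_1-H_{m+1,m}\mathbf y\,\big\|$ over $\mathbf y\in\mathbb C^m$. Its residual is

$$\mathbf r_m=\mathbf r_0-AZ_m\mathbf u=V_{m+1}\big(\|\mathbf r_0\|\mathbf e_1-H_{m+1,m}\mathbf u\big). \tag{5}$$

QMR and GMRES are the cases $M_i=M$, for which $\mathcal E_m=0$. Where necessary, the superscripts $FQ$, $FG$, $Q$, and $G$ identify the method.

Let $H_m$ be the leading $m\times m$ block of $H_{m+1,m}$. For $0\le j<m$, the Hessenberg form shows that $H_m^j\mathbf e_1$ vanishes below position $j+1$. Its entry in that position is $\prod_{i=1}^{j}h_{i+1,i}\ne0$. Hence $\mathbf e_1,H_m\mathbf e_1,\dots,H_m^{m-1}\mathbf e_1$ form a basis of $\mathbb C^m$.

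## 3. Comparing FQMR with FGMRES.

For a matrix $V$ of full column rank, write $\kappa_2(V)=\sigma_{\max}(V)/\sigma_{\min}(V)$. We first recall the result for a fixed preconditioner. It is not assumed in what follows, and it will be recovered as a special case.

**THEOREM 3.1** (Nachtigal [6]). *If $V_{m+1}^Q$ has full column rank, then $\|\mathbf r_m^Q\|\le\kappa_2(V_{m+1}^Q)\|\mathbf r_m^G\|$.*

Given scalars $c_0,\dots,c_{m-1}$, define the *Horner vectors* of a method by

$$\mathbf y_m=\mathbf 0,\qquad \mathbf y_k=c_k\mathbf e_1+H_m\mathbf y_{k+1}=\sum_{j=k}^{m-1}c_jH_m^{j-k}\mathbf e_1,\qquad k=m-1,\dots,0. \tag{6}$$

The following lemma splits $Z_m\mathbf y_0$ into a part that does not depend on the method and a part that contains its errors.

**LEMMA 3.2.** *For each method of section 2 and any scalars $c_0,\dots,c_{m-1}$,*

$$Z_m\mathbf y_0=\sum_{k=0}^{m-1}c_k(M^{-1}A)^kM^{-1}\mathbf v_1+\sum_{k=0}^{m-1}(M^{-1}A)^k\mathcal E_m\mathbf y_k. \tag{7}$$

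*Proof.* Let $0\le k<m$. The vector $\mathbf y_{k+1}$ is a combination of vectors $H_m^j\mathbf e_1$ with $j\le m-2$, so its last entry is zero. The last row of $H_{m+1,m}$ therefore annihilates it, and (3) gives $AZ_m\mathbf y_{k+1}=V_mH_m\mathbf y_{k+1}$. By (4) and (6),

$$Z_m\mathbf y_k-M^{-1}AZ_m\mathbf y_{k+1}=M^{-1}V_m(\mathbf y_k-H_m\mathbf y_{k+1})+\mathcal E_m\mathbf y_k=c_kM^{-1}\mathbf v_1+\mathcal E_m\mathbf y_k.$$

Multiply by $(M^{-1}A)^k$ and sum over $k$. The left side telescopes to $Z_m\mathbf y_0$. □

The theorem of Szyld and Vogel now follows, with its vectors identified.

**THEOREM 3.3.** *Let FQMR and FGMRES each take $m$ steps from $\mathbf x_0$, and suppose that $V_{m+1}^{FQ}$ has full column rank. Define $c_0,\dots,c_{m-1}$ by the nonsingular triangular system*

$$\sum_{j=0}^{m-1}c_j(H_m^{FG})^j\mathbf e_1=\mathbf u^{FG}, \tag{8}$$

*and let $\mathbf y_k^{FQ}$ and $\mathbf y_k^{FG}$ be the Horner vectors of the two methods for these scalars. Then*

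$$\|\mathbf r_m^{FQ}\|\le\kappa_2(V_{m+1}^{FQ})\left[\|\mathbf r_m^{FG}\|+\sum_{k=0}^{m-1}\|A(M^{-1}A)^k\mathcal E_m^{FQ}\mathbf y_k^{FQ}\|+\sum_{k=0}^{m-1}\|A(M^{-1}A)^k\mathcal E_m^{FG}\mathbf y_k^{FG}\|\right]. \tag{9}$$

*Proof. Step 1.* Put $V=V_{m+1}^{FQ}$ and $\mathbf t=\|\mathbf r_0\|\mathbf e_1-H_{m+1,m}^{FQ}\mathbf y_0^{FQ}$. By (5), the minimizing property of $\mathbf u^{FQ}$, and (3),

$$\|\mathbf r_m^{FQ}\|\le\sigma_{\max}(V)\|\mathbf t\|\le\kappa_2(V)\|V\mathbf t\|=\kappa_2(V)\,\|\mathbf r_0-AZ_m^{FQ}\mathbf y_0^{FQ}\|. \tag{10}$$

*Step 2.* Write (7) for both methods and subtract. The first sums cancel, leaving

$$Z_m^{FG}\mathbf y_0^{FG}-Z_m^{FQ}\mathbf y_0^{FQ}=\sum_{k=0}^{m-1}(M^{-1}A)^k\big(\mathcal E_m^{FG}\mathbf y_k^{FG}-\mathcal E_m^{FQ}\mathbf y_k^{FQ}\big). \tag{11}$$

Since $\mathbf y_0^{FG}=\mathbf u^{FG}$ by (8), multiplication by $A$ gives

$$\mathbf r_0-AZ_m^{FQ}\mathbf y_0^{FQ}=\mathbf r_m^{FG}+\sum_{k=0}^{m-1}A(M^{-1}A)^k\big(\mathcal E_m^{FG}\mathbf y_k^{FG}-\mathcal E_m^{FQ}\mathbf y_k^{FQ}\big). \tag{12}$$

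Insert (12) into (10) and apply the triangle inequality. □

Three comments relate this result to the statement in [12].

First, [12, Theorem 3.3] asserts that (9) holds for some vectors in $\mathbb R^m$. (Its list of vectors starts at $k=1$, but its sums and its proof start at $k=0$.) If both methods run in real arithmetic, the Horner vectors are real. For complex runs, each one can be replaced by a real vector without changing its term in (9). Indeed, write that term as $\|G\mathbf y\|$, and let $G\mathbf e_i$ be a longest column of $G$. Then $\|G\mathbf y\|\le\|\mathbf y\|_1\|G\mathbf e_i\|$, so $\|G\mathbf y\|=\|G(\tau\mathbf e_i)\|$ for some real $\tau\in[0,\|\mathbf y\|_1]$. Thus the statement with real vectors holds for complex data as well.

Second, the bare existence of vectors satisfying (9) says little. If either error matrix is nonzero, the right side can be made arbitrarily large by scaling a vector. If both vanish, the assertion is Theorem 3.1. The substance of the argument in [12] is that the vectors come from an exact decomposition of the FGMRES residual. Our proof keeps this property in (12) and also determines the vectors.

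Third, (11) holds for all scalars $c_j$, and these can be chosen so that $\mathbf y_0^{FG}=\mathbf e_i$. This expresses $\mathbf z_i^{FG}$ through the columns of $Z_m^{FQ}$, $(M^{-1}A)^k\mathcal E_m^{FQ}$, and $(M^{-1}A)^k\mathcal E_m^{FG}$, $0\le k<m$. The inclusion in [12, Lemma 3.2] is therefore a by-product.

## 4. Further bounds on residual norms.

Apart from the rank hypothesis, the proof of Theorem 3.3 used only properties that all four methods of section 2 share. It therefore proves the following statement as well.

**COROLLARY 4.1.** *Let $X,Y\in\{FQ,FG,Q,G\}$ denote two methods that each take $m$ steps from $\mathbf x_0$, and suppose that $V_{m+1}^X$ has full column rank. Then Theorem 3.3 holds with $X$ in place of $FQ$ and $Y$ in place of $FG$. A sum belonging to QMR or GMRES is zero.*

The pair $(X,Y)=(Q,G)$ gives Theorem 3.1. The pairs $(FQ,G)$ and $(Q,FG)$ give Corollaries 3.4 and 3.5 of [12], and the pairs $(FQ,Q)$ and $(FG,G)$ give Theorems 4.2 and 4.3 of [12].

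Since the vectors are now known, they can also be eliminated from the bound.

**COROLLARY 4.2.** *Under the hypotheses of Corollary 4.1, define $c_0,\dots,c_{m-1}$ by* (8) *for the method $Y$, and let $\rho=\max\{\|AM^{-1}\|,\|H_m^X\|,\|H_m^Y\|\}$. Then*

$$\|\mathbf r_m^X\|\le\kappa_2(V_{m+1}^X)\left[\|\mathbf r_m^Y\|+\big(\|A\mathcal E_m^X\|+\|A\mathcal E_m^Y\|\big)\sum_{j=0}^{m-1}(j+1)|c_j|\rho^j\right]. \tag{13}$$

*Proof.* We have $A(M^{-1}A)^k=(AM^{-1})^kA$. For either method, (6) then gives

$$\|A(M^{-1}A)^k\mathcal E_m\mathbf y_k\|\le\rho^k\|A\mathcal E_m\|\,\|\mathbf y_k\|\le\|A\mathcal E_m\|\sum_{j=k}^{m-1}|c_j|\rho^j.$$

When these inequalities are summed over $k$, the index $j$ occurs $j+1$ times. Now apply Corollary 4.1. □

If $Y$ is QMR or GMRES, the scalars $c_j$ do not depend on the inner errors. In general, (13) is an a posteriori bound for a fixed step, and its last factor may grow quickly with $m$.

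## 5. An example of equality.

Szyld and Vogel observed that the unspecified vectors in their bound prevent an assessment of its sharpness. With the Horner vectors, the bound can be attained at any prescribed step, even when its whole right side comes from an inner error.

**PROPOSITION 5.1.** *Let $A$ be Hermitian positive definite, let $M=I$, and suppose that $\mathbf r_0,A\mathbf r_0,\dots,A^m\mathbf r_0$ are linearly independent. Then there are runs of FQMR and FGMRES for which $\mathbf r_m^{FG}=\mathbf 0\neq\mathbf r_m^{FQ}$ and* (9)*, with the vectors of Theorem 3.3, is an equality.*

*Proof.* Run FQMR with every $M_i=I$ and with equal left and right starting vectors. It then performs the Hermitian Lanczos process. Its basis $V_{m+1}$ is orthonormal, so $\kappa_2(V_{m+1})=1$, and $\mathcal E_m^{FQ}=0$. Write $\mathbf u=\mathbf u^{FQ}$ and $\mathbf r=\mathbf r_m^{FQ}=\mathbf r_0-AV_m\mathbf u$.

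The vector $\mathbf r$ is nonzero by the independence assumption, and it is orthogonal to the range of $AV_m$ by minimality. The last entry $\eta$ of $\mathbf u$ is nonzero. Otherwise (5) would place $\mathbf r$ in the range of $V_m$, giving $\mathbf r^HA\mathbf r=0$.

Run FGMRES with $M_i=I$ for $i<m$, so that it generates the same vectors $\mathbf v_1,\dots,\mathbf v_m$. At the last step take

$$\mathbf z_m^{FG}=\mathbf v_m+\eta^{-1}A^{-1}\mathbf r.$$

Then $AZ_m^{FG}\mathbf u=AV_m\mathbf u+\mathbf r=\mathbf r_0$. The columns of $Z_m^{FG}$ are independent, since otherwise this identity would place $\mathbf r_0$ in the span of $A\mathbf r_0,\dots,A^{m-1}\mathbf r_0$. In particular $\mathbf z_m^{FG}\ne\mathbf 0$, so it equals $M_m^{-1}\mathbf v_m$ for some nonsingular $M_m$. As FGMRES minimizes the residual norm, we obtain $\mathbf r_m^{FG}=\mathbf 0$ and $\mathbf y_0^{FG}=\mathbf u^{FG}=\mathbf u$.

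Finally, $\mathcal E_m^{FG}=\eta^{-1}A^{-1}\mathbf r\,\mathbf e_m^T$. This matrix annihilates $\mathbf y_k^{FG}$ for $k\ge1$, because these vectors have last entry zero, while $A\mathcal E_m^{FG}\mathbf y_0^{FG}=\mathbf r$. Both sides of (9) therefore equal $\|\mathbf r\|$. □

The last inner error in this example is specially chosen, so the proposition does not imply that (9) is tight for typical inner solvers.

## 6. Conclusions.

Under its original hypotheses, the Szyld–Vogel bound follows from one telescoping identity and Nachtigal's least squares estimate. The identity needs only the Hessenberg relation, the splitting (4), and a common starting vector, so the same proof serves every pair among QMR, GMRES, and their flexible variants. The vectors in the bound are obtained from one triangular system of order $m$ and Horner's rule. With these vectors, there is an example of equality for every $m$.
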